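# SHARP STABILITY UNDER ENDPOINT COLLAPSE FOR FRACTIONAL INTERPOLANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As its Hurst index $H$ tends to $1$, fractional Brownian motion (fBM) collapses onto a random straight line, and an equation driven by it approaches a flow. The stability theorem behind Generative Fractional Interpolants proves this in the uniform norm, without a rate, for linear equations whose noise schedule has bounded variation. We determine the error in all $p$-variation norms at once, for nonlinear equations with Lipschitz coefficients and schedules in $L^s$, $s>1$. For nondegenerate noise its exact order is $\sqrt{\log\frac{p-1}{pH-1}}$, uniformly in $p\in(1/H,\infty]$. Thus the uniform rate is $\sqrt{1-H}$, and collapse holds in $p$-variation if and only if $(p-1)/(1-H)\to\infty$. When $p\to1$, at any speed, we also find the leading constant: it is given by an optimal stopping problem for Brownian motion. Finally, we determine how close to the terminal time the canonical interpolant follows the straight path of flow matching.

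## 1 INTRODUCTION

Generative Fractional Interpolants (Anonymous, 2026; henceforth GFI) link diffusion models to flow matching by driving the noising process with an fBM $B^H$. The link rests on Theorem 1 of that paper. It says that, as $H\to1$, replacing $dB^H_t$ by $B^H_1\,dt$ in a linear equation changes the solution by an amount that tends to zero uniformly.

That statement does not say how close to a flow the process is at a given $H$. Uniform closeness is also a weak measure of straightness, since an fBM path has infinite length for every $H<1$. The $p$-variation norms interpolate between length ($p=1$) and uniform distance ($p=\infty$), and for fBM they are finite exactly when $p>1/H$. We study the error over this whole range. Our contributions are:

- We prove matching upper and lower bounds, uniformly in $H$ near $1$ and in $p$. They cover multidimensional nonlinear equations and schedules with no smoothness.
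- We obtain exact asymptotics as $(H,p)\to(1,1)$. The main idea is that, for $p$ near $1$, choosing a partition amounts to choosing a stopping time in the logarithm of the scale.
- We find the order of the error of the canonical interpolant on $[0,T_H]$ with $T_H\to1$. It vanishes if and only if $(1-H)\log\frac1{1-T_H}\to0$.

## 2 RELATED WORK

**Dependence on the Hurst index.** The closest results are Theorems 1 and 2 and Proposition 12 of GFI, from which we take the splitting of fBM into a line and a bridge. Kwossek et al. (2025) survey continuity in $H$, including Lipschitz estimates for solutions when $H$ stays in a compact subset of $(0,1)$. Our lower bound shows that the distance to the flow at $H=1$ is of square-root order instead. An Ornstein–Uhlenbeck limit on the logarithmic time scale $1/(1-H)$ appears in Aurzada & Kilian (2022) for integrated fBM. The same scale governs Sec. 5.

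**Variation of Gaussian paths.** Taylor (1972) found the exact variation function of Brownian motion, and Kawada & Kôno (1973) treated more general Gaussian processes. Their results concern a fixed process. Our separation of exceptional increments, and the first-passage argument for $p$ very close to $1/H$, are in the spirit of Taylor's proof. We know of no earlier sharp estimate that is uniform as $H\to1$, and of no earlier identification of the limit by optimal stopping.

**Optimal stopping.** Stopping problems for $W_t/(1+t)^\beta$ go back to Shepp (1969) and Walker (1974). Formula (5) below is of this classical type and is not claimed as new. We verify it by a time change (Pedersen & Peskir, 2000) and the martingale method of Beibel & Lerche (1997).

## 3 PRELIMINARIES

**Fractional Brownian motion.** Let $B=B^H$ have $d$ independent centered Gaussian coordinates with covariance $\frac12(t^{2H}+u^{2H}-|t-u|^{2H})$ on $[0,1]$. Put
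$$\varepsilon=1-H,\qquad Z=B_1,\qquad R_t=B_t-tZ .$$
For $H>1/2$, the Wiener integral $\int g\,dB$ is defined for every deterministic $g\in L^{1/H}$ (Biagini et al., 2008). Matrices carry the operator norm.

**Variation norms.** Write $\Delta x(I)$ for the increment of a path $x$ over an interval $I$. Set $[x]_p=\sup(\sum_I|\Delta x(I)|^p)^{1/p}$, where the supremum is over all finite partitions of $[0,1]$. We write $[x]_\infty$ for the oscillation and $[x]_{p;I}$ for the seminorm on $I$. These quantities are nonincreasing in $p$. If $x_0=0$, then $\|x\|_\infty\le[x]_\infty\le2\|x\|_\infty$.

Let $p'$ be the conjugate exponent. For $p\in(1/H,\infty]$ define
$$\theta=(1-H)p'\in(0,1),\qquad \varrho=\sqrt{\log\frac1{1-\theta}}=\sqrt{\log\frac{p-1}{pH-1}} .\tag{1}$$
For $p=\infty$ this means $\varrho^2=\log(1/H)$. We will often use $\varepsilon\le\theta\le\varrho^2$ and $\theta\log\frac e{1-\theta}\le2\varrho^2$.

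## 4 THE DISTANCE BETWEEN A FRACTIONAL DIFFUSION AND ITS FLOW

**Forward process and flow.** We compare the $\mathbb R^n$-valued solutions of
$$dX^H_t=f(t,X^H_t)\,dt+g_H(t)\,\sigma(X^H_t)\,dB^H_t,\tag{2}$$
$$d\widehat X^H_t=f(t,\widehat X^H_t)\,dt+g_H(t)\,\sigma(\widehat X^H_t)\,Z\,dt,\tag{3}$$
both started at $X_0$.

**A1 (Coefficients)** *For some $s\in(1,2]$, the deterministic scalar schedules satisfy $\sup_H\|g_H\|_{L^s}<\infty$. The drift is measurable, with $|f(t,0)|\le\ell(t)$ and $|f(t,x)-f(t,y)|\le\ell(t)|x-y|$ for some $\ell\in L^1$. The map $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ is bounded and Lipschitz. The variable $X_0$ has a fixed law and is independent of $B^H$. Either $\sigma$ is constant or $X_0$ has moments of all orders.*

We take $H\ge H_0:=(s+1)/(2s)\ge3/4$. A solution of (2) is a continuous process of finite $3/2$-variation satisfying the equation, with the noise term read as the Young integral $\int\sigma(X^H)\,dM$, where $M_t=\int_0^tg_H\,dB$. Our results hold for every solution, so uniqueness is not needed. For constant $\sigma$, (2) is an ordinary differential equation for $X^H-\sigma M$ and has exactly one solution.

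**Definition 1 (Stopping value)** *Let $W$ be a standard Brownian motion in $\mathbb R^d$. For $\theta\in(0,1)$ and a matrix $\Sigma$ with $d$ columns, set*
$$V_\theta(\Sigma)=\sup_\tau\,\mathbb E\,\frac{|\Sigma W_\tau|}{(1+\tau)^{1/(2\theta)}},\tag{4}$$
*where $\tau$ ranges over bounded stopping times.*

**Proposition 1 (Size of the stopping value)** *The map $V_\theta$ is a norm, and $c\varrho\|\Sigma\|\le V_\theta(\Sigma)\le C\varrho\|\Sigma\|$ with $c,C>0$ depending only on $d$. As $\theta\to1$, $V_\theta(\Sigma)/\varrho\to\sqrt2\,\|\Sigma\|$. With $\lambda=1/\theta-1$ and Kummer's function ${}_1F_1$,*
$$V_\theta(I_d)=\max_{r>0}\frac{r}{{}_1F_1(\lambda/2;\,d/2;\,r^2/2)} .\tag{5}$$

The proof is in Sec. B. Our main result, proved in Secs. C and D, is the following.

**Theorem 1 (Sharp stability under endpoint collapse)** *Assume A1 and put $D^H=X^H-\widehat X^H$.*

*(i) For every $m\in[1,\infty)$ there is $C_m$ such that, for all $H\in[H_0,1)$ and $p\in(1/H,\infty]$,*
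$$\big\|[D^H]_p\big\|_{L^m(\mathbb P)}\le C_m\sqrt{\log\frac{p-1}{pH-1}} .\tag{6}$$

*For the remaining parts, suppose that $g_H\to g$ in $L^s$ as $H\to1$.*

*(ii) As $(H,p)\to(1,1)$ in any way with $p>1/H$,*
$$\frac1\varrho\left([D^H]_p-\int_0^1|g(t)|\,V_\theta\big(\sigma(\widehat X^H_t)\big)\,dt\right)\longrightarrow0\quad\text{in }L^m(\mathbb P)\text{ for every }m<\infty.\tag{7}$$

*(iii) Let $X^\star$ solve (3) with $g$ in place of $g_H$, and suppose that $\mathbb E\int_0^1|g(t)|\,\|\sigma(X^\star_t)\|\,dt>0$. Then there are $c>0$ and $H_1<1$ such that*
$$\mathbb E[D^H]_p\ge c\varrho\qquad\text{for all }H\in[H_1,1),\ p\in(1/H,\infty].$$
*For any exponents $p_H\in(1/H,\infty]$, we have $[D^H]_{p_H}\to0$ in probability if and only if $(p_H-1)/(1-H)\to\infty$.*

**Comparison with GFI.** The law of $(X^\star,Z)$ does not depend on $H$, and Gronwall's inequality gives
$$[\widehat X^H-X^\star]_1\le Ce^{C|Z|}\|g_H-g\|_{L^1}.\tag{8}$$
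Theorem 1 of GFI concerns $n=d=1$, $\sigma=1$ and $f(t,x)=\mu(t)x$. Its coefficients on $[0,T]$ may be extended by zero. Its schedules are uniformly bounded and converge in $L^1$, hence in $L^2$. Its convergence statements therefore follow from (8) and the case $p=\infty$ of (6), with no use of bounded variation.

The condition $s>1$ cannot be replaced by $s=1$. Take $f=0$, $\sigma=1$ and $g_H=h^{-H}\mathbf 1_{[0,h]}$ with $h=e^{-1/\varepsilon^2}$. Then $\|g_H\|_{L^1}=e^{-1/\varepsilon}\to0$, while $\operatorname{Var}D^H_1\to1$.

**Corollary 1 (Three regimes)** *In Theorem 1(ii), let $n=d=1$, $\sigma=1$ and $g\neq0$. Then, in the sense that the ratio tends to $1$ in every $L^m(\mathbb P)$,*
$$\frac{[D^H]_p}{\|g\|_{L^1}}\sim\begin{cases}\kappa\sqrt{\dfrac{1-H}{p-1}},&\theta\to0,\\[2mm] V_{\theta_0}(1),&\theta\to\theta_0\in(0,1),\\[1mm]\sqrt{2\log\dfrac{p-1}{pH-1}},&\theta\to1,\end{cases}\qquad \kappa=\max_{x>0}\frac x{\cosh x}=0.6627\ldots$$

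For example, $p=1/(2H-1)$ gives $\theta=1/2$, and the denominator in (5) is then $e^{r^2/2}$. So for $d=1$ the bridge $B^H_t-tB^H_1$ tends to zero uniformly, while its $\frac1{2H-1}$-variation tends to $e^{-1/2}$.

## 5 STRAIGHT-LINE PATHS NEAR THE TERMINAL TIME

For $d=1$, the canonical interpolant of GFI is
$$X^H_t=(1-t)\Big(X_0+\int_0^tq_H\,dB^H\Big),\qquad q_H(t)=c_H\,t^{1-H}(1-t)^{-H-1},\tag{9}$$
where $c_H^{-2}=H(2H-1)\mathrm B(2-H,2H-1)$. GFI shows that it approaches $(1-t)X_0+tZ$ on each fixed $[0,T]$ with $T<1$, but not on $[0,1)$. The next theorem, proved in Sec. E, locates the transition.

**Theorem 2 (Sharp terminal window)** *Let $T_H<1$ and $T_H\to1$. For $H$ sufficiently close to $1$,*
$$\mathbb E\sup_{t\le T_H}\big|X^H_t-(1-t)X_0-tZ\big|\asymp\sqrt{\log\Big(1+(1-H)\log\frac1{1-T_H}\Big)},$$
*with absolute implied constants. The supremum tends to zero in probability if and only if $(1-H)\log\frac1{1-T_H}\to0$.*

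## 6 CONCLUSION

The single parameter $\theta=(1-H)p/(p-1)$ governs the distance between a fractional forward process and its flow. The distance vanishes when $\theta\to0$, stays of order one for intermediate $\theta$, and diverges when $\theta\to1$. As $p\to1$, one stopping problem gives the constant in all three regimes.

**Limitations and future work.** For $p$ bounded away from $1$ we determine the order of the error but not its constant. Our results concern forward processes driven by exact fBM. They do not cover Markovian approximations or learned reverse dynamics.

## REFERENCES

Anonymous. Generative fractional interpolants. Submitted to ICLR 2027, 2026.

F. Aurzada and M. Kilian. Asymptotics of the persistence exponent of integrated fractional Brownian motion and fractionally integrated Brownian motion. *Theory Probab. Appl.*, 67, 2022.

M. Beibel and H. R. Lerche. A new look at optimal stopping problems related to mathematical finance. *Statistica Sinica*, 7:93–108, 1997.

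F. Biagini, Y. Hu, B. Øksendal, and T. Zhang. *Stochastic Calculus for Fractional Brownian Motion and Applications*. Springer, 2008.

P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

T. Kawada and N. Kôno. On the variation of Gaussian processes. In *Lecture Notes in Mathematics* 330. Springer, 1973.

A. P. Kwossek, A. Neuenkirch, and D. J. Prömel. Stochastic differential equations driven by fractional Brownian motion: dependence on the Hurst parameter. arXiv:2504.04860, 2025.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. L. Pedersen and G. Peskir. Solving non-linear optimal stopping problems by the method of time-change. *Stochastic Anal. Appl.*, 18, 2000.

L. A. Shepp. Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, 40:993–1010, 1969.

S. J. Taylor. Exact asymptotic estimates of Brownian path variation. *Duke Math. J.*, 39:219–241, 1972.

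L. H. Walker. Optimal stopping variables for Brownian motion. *Ann. Probab.*, 2:317–320, 1974.

# APPENDIX

Constants $c,C$ may depend on the dimensions and on $s$, and in Sec. D on the data in A1. They do not depend on $H$, $p$, or the auxiliary parameters $b,\delta,K,j$.

## A INTERMEDIATE RESULTS

### A.1 Gaussian estimates

We use four classical facts about a separable centered Gaussian family with its $L^2$ distance (Ledoux & Talagrand, 1991, Chs. 3 and 11).

- *Fernique.* If $Y$ is the supremum of the absolute values and $\mathbb EY\le a$, then $\mathbb E e^{\gamma_0Y^2/a^2}\le2$ for an absolute $\gamma_0>0$. This applies to variation seminorms.
- *Dudley.* The expected oscillation is at most $C\int_0^\infty\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N(x)$ is the covering number at radius $x$.
- *Sudakov.* The expected oscillation is at least $cx\sqrt{\log j}$ if $j$ members have mutual distances at least $x$.
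- *Slepian.* If $\zeta_0,\dots,\zeta_K$ have unit variances and pairwise correlations at most $r\in[0,1)$, then $\max_k\zeta_k$ stochastically dominates $\sqrt r\,\zeta'+\sqrt{1-r}\max_{k\le K}\zeta'_k$. Here the primed variables are independent standard normals.

Suppose that $\mathbb Ee^{\gamma|\xi_k|^2}\le A$ and $w_k\in[0,1]$ for all $k$. Since $e^{wx}\le1+we^x$ for $w\in[0,1]$, Jensen's inequality gives
$$\mathbb E\sup_kw_k|\xi_k|^2\le\gamma^{-1}\log\Big(1+A\sum_kw_k\Big).\tag{10}$$
For standard Gaussian vectors $\xi_k$, any $\gamma<1/2$ is allowed. Hence, if $\theta\to1$ and $\delta\to\delta_0>0$,
$$\mathbb E\sup_{k\ge0}e^{-2(1-\theta)\delta k}|\xi_k|^2\le(2+o(1))\varrho^2.\tag{11}$$

For $\delta>0$ put $\eta=(1-\theta)\delta/2$. Then
$$e^{-\delta k}\big(e^{2\theta(1+\delta k)}-1\big)^{1/2}\le C\sqrt\theta\,e^{-\eta k},\qquad k\ge0.\tag{12}$$
Indeed, the left side is at most $e^{1-2\eta k}\min\{1,2\theta(1+\delta k)\}^{1/2}$. For $\theta\ge1/2$ use the first entry of the minimum. Otherwise use the second entry and $\eta\ge\delta/4$.

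### A.2 Increments of the bridge

For $h\in(0,1]$ set $\psi(h)=(e/h)^{2\varepsilon}-1$ and $\varphi(h)=h\sqrt{\psi(h)}$. Note that $\psi(h)\ge h^{-2\varepsilon}-1+2\varepsilon$. Since $(1-e^{-x})/x$ is decreasing,
$$\psi(yh)\le y^{-2\varepsilon}\big(1+\log(1/y)\big)\psi(h),\qquad 0<y\le1.\tag{13}$$

The following covariance statements refer to one coordinate. We have $\operatorname{Cov}(B_t,Z)=\int_0^t\chi$, where $\chi(u)=H(u^{1-2\varepsilon}+(1-u)^{1-2\varepsilon})$. From $H\le\chi\le H4^\varepsilon$ we get $|\chi-1|\le\varepsilon$. This has three consequences.

First, the variance of $R_{t+h}-R_t$ differs from $h^2(h^{-2\varepsilon}-1)$ by at most $2\varepsilon h^2$. In particular, it is at most $\varphi(h)^2$.

Second, integrals against $dR$ have the covariance kernel
$$k_H(u,v)=H(2H-1)|u-v|^{-2\varepsilon}-\chi(u)-\chi(v)+1 .$$
Since $1-3\varepsilon\le H(2H-1)\le1$,
$$|k_H(u,v)|\le|u-v|^{-2\varepsilon}-1+5\varepsilon\le\tfrac52\psi(|u-v|).\tag{14}$$

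Third, let $J'\subset J$ be intervals with $|J'|=y|J|$. Rescaling $J$ to $[0,1]$ gives
$$(1-\varepsilon)y^\varepsilon\le\operatorname{Corr}\big(\Delta B(J'),\Delta B(J)\big)\le(1+\varepsilon)y^\varepsilon.\tag{15}$$

Write $N^g_t=\int_0^tg\,dB-Z\int_0^tg\,du=\int_0^tg\,dR$.

**Lemma 1 (Change of clock)** *Let $H\ge H_0$ and $g\in L^s$. There is an increasing homeomorphism $\omega$ of $[0,1]$ such that $G=N^g\circ\omega^{-1}$ satisfies $\mathbb E|G_{t+h}-G_t|^2\le C\|g\|_{L^s}^2\varphi(h)^2$. In particular, $N^g$ has a continuous version.*

*Proof.* Normalize $\|g\|_{L^s}=1$ and set $\omega(t)=\frac12(t+\int_0^t|g|^s)$. If $|\omega(I)|=h$, then $\int_I|g|^s\le2h$ and $|I|\le h':=\min(1,2h)$.

Let $a=s/(2(s-1))$, so that $2/s+1/a=2$ and $2\varepsilon a\le1/2$. By (14), Young's convolution inequality and (13),
$$\mathbb E|\Delta N^g(I)|^2\le Ch^{2/s}\Big(\int_0^{h'}\psi^a\Big)^{1/a}\le Ch^{2/s+1/a}\psi(h')\le C\varphi(h)^2.$$
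Continuity follows from Kolmogorov's criterion. □

### A.3 Partitions as stopping times

Fix $p\in(1,2]$ and an integer $b\ge2$, and put $\delta=(\log b)/p'$. Thus $b^\varepsilon=e^{\theta\delta}$. The *cells of level $k$* are the $b^k$ equal subintervals of $[0,1]$. They generate a filtration $(\mathcal F_k)$ on $[0,1]$ with Lebesgue measure.

For a continuous path $x$, let $v_k(t)=\Delta x(J)/|J|$, where $J$ is the level-$k$ cell containing $t$. Define
$$S(x)=\sup_\tau\|e^{-\delta\tau}v_\tau\|_{L^p[0,1]}\le\Big(\int_0^1\sup_k|e^{-\delta k}v_k(t)|^2dt\Big)^{1/2},\tag{16}$$
where $\tau$ ranges over bounded $(\mathcal F_k)$-stopping times. Write $o_J=[x]_{\infty;J}$.

**Lemma 2 (Reduction to stopping times)** *For every $y>0$, with the sum taken over cells of all levels,*
$$S(x)\le[x]_p\le e^{2\delta}S(x)+2yb^{-1/p}+2\Big(\sum_Jo_J^p\,\mathbf 1\{o_J>y|J|^{1/p}\}\Big)^{1/p}.$$

*Proof.* Bounded stopping times correspond exactly to finite partitions into cells. A level-$k$ cell satisfies $e^{-\delta kp}=|J|^{p-1}$. So for such a partition, $\|e^{-\delta\tau}v_\tau\|_{L^p}^p=\sum_J|\Delta x(J)|^p$. This proves the first inequality.

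Now take any partition. For each of its intervals $I$, choose $k\ge2$ with $b^{1-k}<|I|\le b^{2-k}$. Let $I^\circ$ be the union of the level-$k$ cells contained in $I$. By Hölder's inequality,
$$|\Delta x(I^\circ)|^p\le|I|^{p-1}\int_{I^\circ}|v_k|^p\le e^{2\delta p}\int_{I^\circ}|e^{-\delta k}v_k|^p.$$
The cells used for all the $I$ have disjoint interiors and can be completed to a finite partition into cells. Hence $(\sum_I|\Delta x(I^\circ)|^p)^{1/p}\le e^{2\delta}S(x)$.

The left piece of $I\setminus I^\circ$, if present, lies in one level-$k$ cell $J(I)$. The map $I\mapsto J(I)$ is injective, because intervals with the same $k$ are longer than a level-$k$ cell. Also $\sum_I|J(I)|\le1/b$. Split these cells according to whether $o_J\le y|J|^{1/p}$. The increments over the left pieces then have $\ell^p$ norm at most
$$yb^{-1/p}+\Big(\sum_Jo_J^p\mathbf 1\{o_J>y|J|^{1/p}\}\Big)^{1/p}.$$
The right pieces are treated in the same way, and Minkowski's inequality finishes the proof. □

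**Lemma 3 (Uniform Gaussian bound)** *Let $H\ge3/4$, and let $G$ be a continuous centered Gaussian process with $\mathbb E|G_{t+h}-G_t|^2\le\varphi(h)^2$. For $p\in(1/H,2]$ and $b\ge2$,*
$$\mathbb E[G]_p\le e^{2\delta}\,\mathbb ES(G)+C(1+1/\delta)\,b^{-1/4}\varrho.\tag{17}$$
*Moreover, $\mathbb E[G]_p\le C\varrho$ for every $p\in(1/H,\infty]$.*

*Proof.* By (12) and $\varepsilon\le\theta$,
$$\big(\mathbb E|e^{-\delta k}v_k(t)|^2\big)^{1/2}\le b^{k/p}\varphi(b^{-k})\le C\sqrt\theta\,e^{-\eta k}.\tag{18}$$
By (13), $\varphi(uh)\le C\sqrt u\,\varphi(h)$ for $u\le1$, so Dudley's bound gives $\mathbb Eo_J\le C\varphi(|J|)$. For a level-$k$ cell we may therefore write
$$o_J=C_1\sqrt\theta\,e^{-\eta k}|J|^{1/p}\xi_J,\qquad \mathbb Ee^{\gamma_0\xi_J^2}\le2 .$$

Apply Lemma 2 with $y=C_1\sqrt\theta\,z$, where $z^2=4\gamma_0^{-1}\sqrt b\,\log\frac e{1-\theta}$. Then $yb^{-1/p}\le Cb^{-1/4}\varrho$. The event $o_J>y|J|^{1/p}$ implies $\xi_J>z$, and
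$$\mathbb E\big[\xi_J^p\mathbf 1\{\xi_J>z\}\big]\le Ce^{-\gamma_0z^2/2}\le C(1-\theta)e^{-2\sqrt b}.$$
The lengths at each level add up to $1$, and $\sum_ke^{-\eta kp}\le(1+2/\delta)/(1-\theta)$. So the sum in Lemma 2 has expectation at most $C\theta^{p/2}(1+1/\delta)e^{-2\sqrt b}$. Jensen's inequality gives (17).

Next choose $b=\lceil e^{p'}\rceil$, so that $\delta\in[1,2]$. By (16), (18) and (10) with $w_k=e^{-2\eta k}$,
$$\mathbb ES(G)^2\le C\theta\log\frac e{1-\theta}\le C\varrho^2 .$$
This proves the last claim for $p\le2$. For $p>2$, use $\mathbb E[G]_p\le\mathbb E[G]_2\le C\sqrt\varepsilon\le C\varrho$. □

Variation norms are invariant under a change of clock. Lemmas 1 and 3 and Fernique's bound therefore give
$$\big\|[N^g]_p\big\|_{L^m(\mathbb P)}\le C_m\|g\|_{L^s}\,\varrho,\qquad H\ge H_0,\quad p\in(1/H,\infty].\tag{19}$$

## B THE STOPPING PROBLEM

*Proof of Proposition 1.* Homogeneity and the triangle inequality follow from (4).

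**The formula.** The process $O_u=e^{-u}W_{e^{2u}-1}$ has generator $\Delta-x\cdot\nabla$. In this clock, the reward for $\Sigma=I_d$ is $e^{-\lambda u}|O_u|$. Let $F(r)={}_1F_1(\lambda/2;d/2;r^2/2)$. By Kummer's equation, $e^{-\lambda u}F(|O_u|)$ is a positive local martingale starting at $1$.

Since $F(r)\ge1+\lambda r^2/(2d)$, the ratio $r/F(r)$ has a maximizer $r_*$. Optional stopping bounds every expected reward by $r_*/F(r_*)$. Let $\tau_*$ be the first time at which $|O|=r_*$. It is almost surely finite, and the local martingale is bounded up to $\tau_*$. Stopping at $\tau_*\wedge j$ and letting $j\to\infty$ proves (5).

**Upper bounds.** Put $\widetilde W_u=W_{e^{2\theta u}-1}$, so that $V_\theta(\Sigma)=\sup_\tau\mathbb Ee^{-\tau}|\Sigma\widetilde W_\tau|$. For $\delta>0$ let $\Gamma_k=\widetilde W_{\delta k}$. Let $V^\delta$ be the same supremum restricted to stopping times with values in $\delta\mathbb N_0$. Since $|\Sigma\widetilde W|$ is a submartingale, rounding a stopping time upward gives
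$$V^\delta\le V_\theta(\Sigma)\le e^\delta V^\delta\le e^\delta\|\Sigma\|\,\mathbb E\sup_ke^{-\delta k}|\Gamma_k|.\tag{20}$$
Each coordinate of $\Gamma_k$ has variance $e^{2\theta\delta k}-1$. With $\delta=1$, (10) and (12) give $V_\theta(\Sigma)\le C\varrho\|\Sigma\|$. Using (11) and then letting $\delta\to0$ gives $\limsup_{\theta\to1}V_\theta(\Sigma)/\varrho\le\sqrt2\|\Sigma\|$.

**Lower bounds.** Projecting on a top singular vector reduces the claims to $d=1$ and $\Sigma=1$. For $\lambda\le1$, the power series gives $F(r)\le1+\lambda e^{r^2/2}$. Take $r^2=2a\log(1/\lambda)$ in (5), with $a\in(0,1)$. Letting $\theta\to1$ and then $a\to1$ gives $\liminf V_\theta(1)/\varrho\ge\sqrt2$.

The deterministic time $\tau=\theta$ in (4) gives $V_\theta(1)\ge\sqrt{2\theta/(\pi e)}$. This supplies the lower bound when $\theta$ is bounded away from $1$. □

## C ENDPOINT COLLAPSE OF fBM IN $p$-VARIATION

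**Proposition 2 (Variation of the bridge)** *As $(H,p)\to(1,1)$ with $p>1/H$,*
$$\mathbb E\sup_{\Sigma\in\mathbb R^{n\times d},\ \|\Sigma\|\le1}\big|[\Sigma R]_p-V_\theta(\Sigma)\big|=o(\varrho).$$

*Proof.* Lemma 3 applies to $R/\sqrt d$ and to $\Sigma R/\sqrt d$. The two terms in the statement are Lipschitz in $\Sigma$, with constants $[R]_p$ and $C\varrho$, and $\mathbb E[R]_p\le C\varrho$. By a finite net and homogeneity, it suffices to treat one $\Sigma$ with $\|\Sigma\|=1$. Passing to subsequences, we may assume $\theta\to\theta_0\in[0,1]$.

Fix $\delta_0>0$ and let $b=\lceil e^{\delta_0p'}\rceil$. Then $b\to\infty$, $\delta\ge\delta_0$ and $\delta\to\delta_0$. Let $v_k$ denote the slopes of $R$, so that $v_0=0$. By (17),
$$\mathbb E[\Sigma R]_p\le e^{2\delta}\,\mathbb ES(\Sigma R)+o(\varrho).\tag{21}$$

**Case 1: $\theta_0<1$.**

*Step 1: a law of large numbers for slopes.* Put $\varsigma^2=b^{2\varepsilon}-1=e^{2\theta\delta}-1$. Then $\varsigma^2=O(\theta)$ and $\varepsilon/\varsigma^2\le1/(2\log b)\to0$.

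Each coordinate of $v_1(t)$ has variance $\varsigma^2+O(\varepsilon)$. For fixed $t\ne t'$, the two cells are eventually at distance at least $|t-t'|/2$. By (14), the covariances between $v_1(t)$ and $v_1(t')$ are then $O(\varepsilon)$. Thus $(v_1(t),v_1(t'))/\varsigma$ converges in law to two independent copies of a standard Gaussian vector $\xi$.

Expanding the square and using dominated convergence in $(t,t')$, we obtain $\int_0^1F(v_1(t)/\varsigma)\,dt\to\mathbb EF(\xi)$ in $L^2(\mathbb P)$ for every bounded continuous $F$. It follows that
$$\mathcal E:=\mathbb E\sup_{\operatorname{Lip}F\le1}\Big|\int_0^1F(v_1(t)/\varsigma)\,dt-\mathbb EF(\xi)\Big|\longrightarrow0.\tag{22}$$
To see this, normalize $F(0)=0$ and compose $F$ with the projection onto a ball of radius $a$. The second moments of $v_1/\varsigma$ are bounded, so this costs $O(1/a)$. The resulting class of functions has finite uniform nets by the Arzelà–Ascoli theorem.

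*Step 2: backward induction.* Fix $K$. For the Gaussian walk $\Gamma$ of Sec. B, define
$$U_K(x)=e^{-\delta K}|\Sigma x|,\qquad U_k(x)=\max\big\{e^{-\delta k}|\Sigma x|,\ \mathbb EU_{k+1}(x+b^{\varepsilon k}\varsigma\xi)\big\}.$$
These functions are $1$-Lipschitz. The increment $\Gamma_{k+1}-\Gamma_k$ has the law of $b^{\varepsilon k}\varsigma\xi$, so $U_0(0)=\sup_{\tau\le K}\mathbb Ee^{-\delta\tau}|\Sigma\Gamma_\tau|$.

For each fixed path of $R$, run the same recursion on $[0,1]$ with Lebesgue measure:
$$Y_K=e^{-\delta K}|\Sigma v_K|,\qquad Y_k=\max\big\{e^{-\delta k}|\Sigma v_k|,\ \mathbb E_{dt}[Y_{k+1}\mid\mathcal F_k]\big\}.$$
Then $Y_0=\sup_{\tau\le K}\|e^{-\delta\tau}\Sigma v_\tau\|_{L^1[0,1]}$.

Consider a level-$k$ cell. By self-similarity and stationarity of increments, the restriction of $v_{k+1}-v_k$ to this cell, reparametrized by $[0,1]$, has the law of $b^{\varepsilon k}v_1$. On the cell $v_k$ is constant, and $U_{k+1}(v_k+\cdot)$ is $1$-Lipschitz. This function is random, but the supremum in (22) covers it, so no independence between levels is needed. We obtain
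$$\mathbb E\|Y_k-U_k(v_k)\|_{L^1}\le\mathbb E\|Y_{k+1}-U_{k+1}(v_{k+1})\|_{L^1}+b^{\varepsilon k}\varsigma\,\mathcal E.$$
Summing over $k$ gives
$$\mathbb E|Y_0-U_0(0)|\le Ke^{\delta K}\varsigma\,\mathcal E=o(\varrho).\tag{23}$$

*Step 3: removing the truncations.* Interpolation gives $\|h\|_{L^p}\le\|h\|_{L^1}^{1-2/p'}\|h\|_{L^2}^{2/p'}\le\|h\|_{L^1}+\frac2{p'}\|h\|_{L^2}$. Replacing $\tau$ by $\tau\wedge K$, we find
$$Y_0\le S(\Sigma R)\le Y_0+\frac2{p'}\sum_{k\le K}\|e^{-\delta k}v_k\|_{L^2}+\sum_{k>K}\|e^{-\delta k}v_k\|_{L^2}.$$
Put $r_K=\sum_{k>K}e^{-\eta k}$. By Lemma 2, (18) and (21),
$$Y_0\le[\Sigma R]_p,\qquad\mathbb E[\Sigma R]_p\le e^{2\delta}(\mathbb EY_0+C\varrho r_K)+o(\varrho).$$
In the same way, (12) and (20) give
$$U_0(0)\le V_\theta(\Sigma)\le e^\delta\big(U_0(0)+C\varrho r_K\big).$$
Combining these bounds with (23) and $U_0(0)\le C\varrho$ yields
$$\limsup\frac{\mathbb E|[\Sigma R]_p-V_\theta(\Sigma)|}\varrho\le C(e^{2\delta_0}-1)+Ce^{2\delta_0}\sum_{k>K}e^{-(1-\theta_0)\delta_0k/2}.$$
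Let $K\to\infty$ and then $\delta_0\to0$.

**Case 2: $\theta_0=1$.** Now $\varrho\to\infty$. By Proposition 1, we must show that $[\Sigma R]_p/\varrho\to\sqrt2$ in $L^1(\mathbb P)$.

Let $\xi_k(t)=b^{kH}\Delta B(J)$, where $J$ is the level-$k$ cell containing $t$. This is a standard Gaussian vector, and
$$e^{-\delta k}v_k=e^{-(1-\theta)\delta k}\xi_k-e^{-\delta k}Z.$$
By (11), (16) and (21), $\limsup\mathbb E[\Sigma R]_p/\varrho\le e^{2\delta_0}\sqrt2$. Since $\delta_0$ is arbitrary, this limit superior is at most $\sqrt2$.

For the lower bound, take $\delta_0$ so large that $r=2e^{-\delta_0/2}<1$. Choose a unit vector $w$ with $|\Sigma x|\ge\langle w,x\rangle$ for all $x$, and put $\zeta_k(t)=\langle w,\xi_k(t)\rangle$. By (15), the correlations between different levels are eventually at most $2e^{-\theta\delta}\le r$.

Let $K=\lfloor1/((1-\theta)\varrho)\rfloor$, so that $\log K\sim\varrho^2$, and let $a=\sqrt2(1-r)\varrho$. Since $1-r<\sqrt{1-r}$, Slepian's inequality gives $\mathbb P(\max_{k\le K}\zeta_k(t)\le a)\to0$, uniformly in $t$. Stop at the first $k\le K$ with $\zeta_k(t)>a$, and at $K$ if there is none. By Lemma 2,
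$$[\Sigma R]_p\ge e^{-\delta/\varrho}\,a\,\operatorname{Leb}\{t:\max_{k\le K}\zeta_k(t)>a\}-|Z|.$$
The Lebesgue measure on the right tends to $1$ in probability. Since $r$ can be made arbitrarily small, $\mathbb E(\sqrt2-[\Sigma R]_p/\varrho)_+\to0$. Together with the bound on the mean, this proves convergence in $L^1$. □

## D CONVERGENCE FOR GENERAL COEFFICIENTS

*Proof of Theorem 1.* Drop the superscript $H$. Write $[\cdot]$ and $[\cdot]_I$ for $3/2$-variation, and put $N=N^{g_H}$. Let $L$ bound both $\|\sigma\|$ and the Lipschitz constant of $\sigma$. By (19), $[N]=O(\sqrt\varepsilon)$ in every $L^m(\mathbb P)$. Since $M=N+Z\int_0^\cdot g_H$, all moments of $[M]$ are bounded uniformly in $H$.

We use two facts about continuous paths of finite $3/2$-variation (Friz & Victoir, 2010, Chs. 5 and 6). The function $I\mapsto[x]_I^{3/2}$ is continuous and superadditive. If $I$ has left endpoint $a$, the Young–Loève inequality states that $|\int_Iy\,dx-y_a\Delta x(I)|\le C_Y[y]_I[x]_I$.

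Superadditivity and Cauchy–Schwarz give $\sum_i[y]_{I_i}[x]_{I_i}\le[y]_I[x]_I$ for any partition of $I$. Hence, for every $p$,
$$\Big[\int y\,dx\Big]_{p;I}\le\sup_I\|y\|\,[x]_{p;I}+C_Y[y]_I[x]_I.\tag{24}$$

**Step 1: moments of $[\sigma(X)]$.** We claim that these are bounded uniformly in $H$. This is trivial for constant $\sigma$.

Otherwise, split $[0,1]$ greedily into $\nu\le C(1+[M]^{3/2})$ intervals $I_i=[a_i,a_{i+1}]$ such that $\ell_i:=\int_{I_i}\ell\le\frac14$ and $(1+C_Y)L[M]_{I_i}\le\frac14$. By (2) and (24),
$$[X]_{I_i}\le\ell_i\big(1+|X_{a_i}|+[X]_{I_i}\big)+\tfrac14+\tfrac14[X]_{I_i}.$$
So $[X]_{I_i}\le2\ell_i(1+|X_{a_i}|)+\frac12$. Iteration gives $1+|X_{a_i}|\le e^{2\|\ell\|_{L^1}}(1+|X_0|+\nu)$. Therefore $[X]\le\sum_i[X]_{I_i}\le C(1+|X_0|+\nu)$, which proves the claim.

**Step 2: proof of (i).** Write $D=Q+A$, where $Q=\int_0^\cdot\sigma(X)\,dN$ and
$$A_t=\int_0^t\Big(f(u,X_u)-f(u,\widehat X_u)+g_H(u)\big(\sigma(X_u)-\sigma(\widehat X_u)\big)Z\Big)du.$$
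Let $\Lambda=\|\ell\|_{L^1}+L|Z|\,\|g_H\|_{L^1}$. Gronwall's inequality gives $\|D\|_\infty\le e^\Lambda\|Q\|_\infty$, and $[A]_1\le\Lambda\|D\|_\infty$. By (24), $\|Q\|_\infty\le(L+C_Y[\sigma(X)])[N]$. Step 1 and Hölder's inequality now give
$$\|D\|_\infty+[A]_1+[\sigma(X)][N]=O(\sqrt\varepsilon)\quad\text{in every }L^m(\mathbb P).\tag{25}$$
Since $[D]_p\le[A]_1+L[N]_p+C_Y[\sigma(X)][N]$, (6) follows from (19) and (25).

**Step 3: proof of (ii).** Here $\varepsilon/\varrho^2\le1/p'\to0$, so the terms in (25) are $o(\varrho)$. Fix an integer $j$, and let $t_i=i/j$ and $I_i=[t_{i-1},t_i]$. For every path $x$,
$$j^{-1/p'}\sum_i[x]_{p;I_i}\le[x]_p\le\sum_i[x]_{p;I_i}.\tag{26}$$
As $j^{1/p'}\to1$, we get $[D]_p=\sum_i[Q]_{p;I_i}+o(\varrho)$ in $L^1(\mathbb P)$.

Let $\bar g$ equal the average $\bar g_i$ of $g$ on each $I_i$. Put $\sigma_i=\sigma(X_{t_{i-1}})$ and
$$w_j=\max_i\sup_{t\in I_i}\big(\|\sigma(X_t)-\sigma_i\|+\|\sigma(\widehat X_t)-\sigma_i\|\big).$$
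On $I_i$ we have $dQ=\bar g_i\sigma_i\,dR+\sigma_i\,dN^{g_H-\bar g}+(\sigma(X)-\sigma_i)\,dN$. By (24) and (26),
$$\sum_i\Big|[Q]_{p;I_i}-|\bar g_i|\,[\sigma_iR]_{p;I_i}\Big|\le j^{1/p'}\big(L[N^{g_H-\bar g}]_p+w_j[N]_p\big)+C_Y[\sigma(X)][N].$$

For $u\in[0,1]$ we can write $R_{t_{i-1}+u/j}-R_{t_{i-1}}=j^{-H}R^{(i)}_u+u\,\Delta R(I_i)$, where $R^{(i)}$ has the law of $R$. Also $\mathbb E|\Delta R(I_i)|=O(\sqrt\varepsilon)$. Proposition 2 is uniform in the matrix, so it applies to the random matrix $\sigma_i$ and gives
$$[\sigma_iR]_{p;I_i}=j^{-1}V_\theta(\sigma_i)+o(\varrho)\quad\text{in }L^1(\mathbb P).$$
By Proposition 1, $j^{-1}\sum_i|\bar g_i|V_\theta(\sigma_i)$ differs from the integral in (7) by at most $C\varrho(\|g-\bar g\|_{L^1}+w_j)$.

Using (19), the limit superior of the $L^1(\mathbb P)$ norm of the left side of (7) is therefore at most
$$C\Big(\|g-\bar g\|_{L^s}+\limsup_{H\to1}\|w_j\|_{L^2(\mathbb P)}\Big).$$
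The first term vanishes as $j\to\infty$. For the second, note that $w_j\le4L$, and that (3), Gronwall's inequality and Hölder's inequality give
$$w_j\le C\|D\|_\infty+C(1+|X_0|+|Z|)\Big(\max_i\int_{I_i}\ell+j^{1/s-1}\Big).$$
The law of $(X_0,Z)$ is fixed, so the second term also vanishes, by (25) and bounded convergence. This proves (7) for $m=1$. All higher moments are bounded by (i) and Proposition 1, so (7) holds for every $m$.

**Step 4: proof of (iii).** By (8), $\mathbb E\int_0^1|g|\,\|\sigma(\widehat X)\|\,dt$ has a positive limit. By (ii) and Proposition 1, there are $p_0>1$, $H_1<1$ and $c>0$ such that $\mathbb E[D]_p\ge c\varrho$ whenever $H\ge H_1$ and $1/H<p\le p_0$.

Fix $p_1\in(1,p_0)$ and increase $H_1$ so that $\varepsilon p_1'\le1/2$. With $\alpha=p_1/p_0$ we have $[D]_{p_0}\le[D]_{p_1}^\alpha[D]_\infty^{1-\alpha}$. Hölder's inequality and (i) give
$$c\sqrt\varepsilon\le(C\sqrt\varepsilon)^\alpha\,(\mathbb E[D]_\infty)^{1-\alpha}.$$
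Hence $\mathbb E[D]_\infty\ge c'\sqrt\varepsilon$. For $p\ge p_0$ we have $[D]_p\ge[D]_\infty$ and $\varrho^2\le2p_0'\varepsilon$, which completes the lower bound.

By this bound, (i) and the Paley–Zygmund inequality, $[D]_{p_H}\to0$ in probability exactly when $\varrho\to0$. Since $\theta=\varepsilon+\varepsilon/(p_H-1)$, this is the stated condition. □

*Proof of Corollary 1.* By (7) and Proposition 1, $[D^H]_p/(\|g\|_{L^1}V_\theta(1))\to1$. The second regime follows because (5) is continuous in $\theta$, and the third follows from Proposition 1. For the first, substitute $r=x/\sqrt\lambda$ in (5). Term by term, ${}_1F_1(\lambda/2;1/2;x^2/(2\lambda))$ decreases to $\cosh x$ as $\lambda\to\infty$. Hence $\sqrt\lambda\,V_\theta(1)\to\kappa$, and $1/\lambda\sim(1-H)/(p-1)$. □

## E THE CANONICAL CONSTRUCTION NEAR $t=1$

*Proof of Theorem 2.* Let $H\ge3/4$ and $t_j=1-2^{-j}$. The process $B^{(j)}_u=2^{jH}(B_{t_j+2^{-j}u}-B_{t_j})$ is an fBM on $[0,1]$. Put $\xi_j=B^{(j)}_1$, so that $\xi_0=Z$. Choose $K$ with $t_K\le T_H<t_{K+1}$. Then $K\to\infty$ and $K\asymp\log\frac1{1-T_H}$.

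**Step 1: the variables $\xi_j$.** By (15), $\mathbb E(\xi_j-\xi_k)^2\le C\min(1,\varepsilon|j-k|)$. For $|j-k|\ge3$ the reverse inequality holds with a constant $c$, because then $(1+\varepsilon)2^{-\varepsilon|j-k|}\le e^{-\varepsilon|j-k|/3}$.

Let $\Xi=\max_{k\le K}|\xi_k-\xi_0|$. The family $(\xi_k)_{k\le K}$ has diameter at most $C\min(1,\varepsilon K)^{1/2}$ and covering numbers at most $1+C\varepsilon K/x^2$. Dudley's bound gives the upper estimate in
$$\mathbb E\,\Xi\asymp\sqrt{\log(1+\varepsilon K)}.\tag{27}$$
For the lower estimate, use $\Xi\ge|\xi_K-\xi_0|$ if $\varepsilon K\le10$. Otherwise apply Sudakov's bound to the indices that are multiples of $\lceil1/\varepsilon\rceil$.

**Step 2: comparison with the path.** For $u\in[0,\frac12]$ let $q^{(j)}(u)=c_H(t_j+2^{-j}u)^\varepsilon(1-u)^{-1-H}$. Since $c_H=1+O(\varepsilon)$ and $u\le t_j+2^{-j}u\le1$, we have
$$|q^{(j)}(u)-(1-u)^{-2}|\le C\varepsilon\log(e/u).$$
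Define
$$\beta_j=\sup_{v\le1/2}\Big|\int_0^vq^{(j)}dB^{(j)}-\xi_j\int_0^v\frac{du}{(1-u)^2}\Big|+|\xi_{j+1}-\xi_j|.$$
The preceding bound, Step 1, and (19) with $s=2$ and $p=\infty$ give $\mathbb E\beta_j\le C\sqrt\varepsilon$. By Fernique's bound and (10), $\beta=\max_{j\le K}\beta_j$ satisfies
$$\mathbb E\beta^2\le C\varepsilon\log(2+K)=o\big(\log(1+\varepsilon K)\big).\tag{28}$$
For the last relation, use $K\to\infty$ when $\varepsilon K\le1$, and $\log K=\log(\varepsilon K)+\log(1/\varepsilon)$ otherwise.

By scaling, for $t\in[t_j,t_{j+1}]$,
$$\Big|\int_{t_j}^tq_H\,dB-\xi_j\int_{t_j}^t\frac{du}{(1-u)^2}\Big|\le2^j\beta_j,\qquad\int_{t_j}^t\frac{du}{(1-u)^2}\le2^j.$$
Also $(1-t)\int_0^t(1-u)^{-2}du=t$. Let $t\in[t_k,t_{k+1}]$ with $k\le K$. Summing over $j\le k$ in (9), and using $|\xi_j-\xi_k|\le(k-j)\beta$, gives
$$|X^H_t-(1-t)X_0-t\xi_k|\le\sum_{j\le k}2^{j-k}(1+k-j)\beta\le4\beta.$$

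Since $t_k\ge1/2$ for $k\ge1$, the supremum in the theorem lies between $\Xi/2-4\beta$ and $\Xi+4\beta$. The two-sided estimate follows from (27) and (28). By Fernique's bound, the $L^1$ and $L^2$ norms of this supremum are comparable. The Paley–Zygmund inequality then gives the criterion for convergence in probability. □
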